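\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcX}{\mathcal{X}}

\title{The Memory--Sample Tradeoff for Sequential Tests\\ of Two Simple Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wald's Sequential Probability Ratio Test (SPRT) is the optimal test between two simple hypotheses when memory is unlimited. Hellman and Cover found the optimal error for $S$ states of memory when samples are unlimited. This paper studies the tradeoff between these extremes, for randomized time-invariant policies that have $S$ states and choose when to stop. For any two simple hypotheses, we show that the achievable error probabilities and expected sample sizes are described exactly by a one-dimensional covering problem with $S$ pieces.

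For a coin of bias $1/2+\eps$ or $1/2-\eps$, we analyze this problem by local moves. Every policy with errors below $1/2-\eps$ is matched by a counter that ignores some tosses and has at most one more state. We also give a closed formula for the least error, valid for every $\eps$, every $S$ and every budget of expected tosses, and accurate to a factor of $e^2\frac{1+2\eps}{1-2\eps}$.

For arbitrary hypotheses and error at most $1/10$, we determine the required memory and samples up to a universal constant factor. For full-support hypotheses on a finite alphabet, $\Theta(S^2)$ expected samples are necessary and sufficient to come within a constant factor of the best error for unlimited samples.
\end{abstract}

\newpage

\section{Introduction}
\label{sec:intro}

A coin shows heads with probability $p=1/2+\eps$ or $q=1/2-\eps$, and we want to know which. We may stop tossing whenever we like, but all we can remember between tosses is one of $S$ states. How small can the probability of a wrong answer be if we use at most $H$ tosses on average?

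Two extreme cases are classical. Write $\alpha=p/q$. If memory is plentiful, we should run the \emph{difference policy} $\mcP_c$, which stops once heads or tails leads by $c$. This is Wald's SPRT \cite{Wal45}, whose optimality is due to Wald and Wolfowitz \cite{WW48}. Pabbaraju, Valiant and Verma \cite{PVV25} recently gave a geometric proof for the coin, in which an arbitrary policy is turned into $\mcP_c$ by local changes. The policy $\mcP_c$ uses $S=2c-1$ states and errs with probability about $\alpha^{-S/2}$.

If tosses are plentiful instead, then this is a poor use of memory. Hellman and Cover \cite{HC70} showed that $S$ states can achieve error about $\alpha^{-S}$, and no less. Their machine gains this square by making some transitions arbitrarily rare, and their theorem places no limit on the number of tosses.

We determine what happens when both resources are limited. The lattice of head and tail counts used in \cite{PVV25} is not available here, since a policy with few states does not know these counts. We replace it with a different picture. Each state is drawn as a \emph{tent} over the axis of likelihood ratios, whose size is the expected number of visits to that state. A policy exists exactly when its tents cover a target shape determined by the error probabilities. Memory is then the number of tents, and sample size is their total size. For the coin, a local move on tents reduces every policy to a counter, and the tradeoff can be read off.

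\subsection{Main Results}
\label{sec:main-results}

Samples are drawn i.i.d.\ from $\mu$ (hypothesis $+$) or from $\nu$ (hypothesis $-$). An \emph{$S$-state policy} has $S$ states. In each state it draws one sample. It then moves to a state, or stops and predicts $+$ or $-$, according to a fixed randomized rule that depends only on the state and the sample. The initial state may be random, and the policy may also predict before sampling. Randomness is free, but there is no clock.

As in \cite{PVV25}, the \emph{profile} $(\delta,H)$ of a policy consists of its error probabilities $\delta^+,\delta^-$ and its expected sample sizes $H^+,H^-$ under the two hypotheses. We only consider policies with $H^\pm<\infty$. For a number $H>0$, let
\[
\delta^*(S,H)=\inf\big\{\max(\delta^+,\delta^-)\;:\;\text{$S$-state policies with }H^+,H^-\le H\big\}.
\]
Logarithms are natural. For the coin, where $\mu$ has bias $p$, $\nu$ has bias $q$ and $0<\eps<1/2$, put $\ell=\log\alpha$ and
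\begin{equation}
\label{eqn:Lambda}
\Lambda(m)=\begin{cases}
2\eps\ell\, m & \text{if } 0\le m\le \frac1{2\eps},\\[3pt]
2\ell-\log\left(1+\frac{1}{qm}\right) & \text{if } m\ge \frac{1}{2\eps}.
\end{cases}
\end{equation}
Our first result answers the opening question.

\begin{theorem}[The Tradeoff for a Coin]
\label{thm:curve}
For the coin, and for all $0<\eps<1/2$, $S\ge1$ and $H>0$,
\[
\left|\,\log\frac{1}{\delta^*(S,H)}-\frac S2\,\Lambda\!\left(\frac{2H}{S}\right)\right|\le \ell+2 .
\]
\end{theorem}

The first branch of $\Lambda$ gives Wald's exponent $2\eps\ell H$, and the limit $H\to\infty$ gives the Hellman--Cover exponent $S\ell$. To see what lies between, let $\delta\to0$, and allow only a fraction $s\in(1/2,1]$ of the states that the difference policy needs for error $\delta$. By Theorem~\ref{thm:curve}, the least expected number of tosses grows by a factor that tends to
\[
\frac{s(\alpha-1)}{\alpha^{2-1/s}-1},\qquad\text{which in turn tends to }\ \frac{s^2}{2s-1}\ \text{ as }\eps\to0 .
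\]
For a slightly biased coin, giving up a quarter of the states thus costs one eighth more tosses.

We also identify the form of the optimal policies.

\begin{definition}[Lazy Counter]
A \emph{lazy counter} has states $-K^-,\dots,K^+$, where $K^\pm\ge1$, and starts at $0$. On heads in state $k$, it steps to $k+1$ with probability $u_k$ and otherwise stays. On tails, it steps to $k-1$ with probability $d_k$ and otherwise stays. Stepping beyond an end means predicting the sign of that end. A step into an end state may also be replaced, with a fixed probability, by the prediction at that end.
\end{definition}

The last clause randomizes between two consecutive thresholds.

\begin{theorem}[Lazy Counters Are Optimal up to One State]
\label{thm:counter}
For the coin, let $\mcP$ be any $S$-state policy with $\delta^+,\delta^-<1/2-\eps$. There is a lazy counter with at most $S+1$ states for which none of $\delta^+,\delta^-,H^+,H^-$ is larger than for $\mcP$. If some state of $\mcP$ has the same positive expected number of visits under both hypotheses, then $S$ states suffice.
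\end{theorem}

The last condition holds if $\mcP$ has a fixed start state and either treats heads and tails symmetrically or never returns to its start.

Both theorems come from a characterization that holds for all hypotheses. For $a,b\ge0$ and $w>0$, define the \emph{tent} and the \emph{target}
\begin{equation}
\label{eqn:tent}
G_w(a,b)=\min\{a,wb\}-\int\min\{a\,d\mu,\;wb\,d\nu\},\qquad T(w)=\min\{1,w\}-\delta^+-w\delta^- .
\end{equation}

\begin{theorem}[Policies Are Covers]
\label{thm:cover}
Let $\mu,\nu$ be any two probability distributions, and let $\delta^\pm\in[0,1]$ and $H^\pm\in[0,\infty)$. Some $S$-state policy has profile at most $(\delta,H)$ in every coordinate if and only if there are nonnegative pairs $(a_1,b_1),\dots,(a_S,b_S)$ with $\sum_i a_i\le H^+$, $\sum_i b_i\le H^-$ and
\begin{equation}
\label{eqn:cover}
\sum_{i=1}^S G_w(a_i,b_i)\ \ge\ T(w)\qquad\text{for all }w>0 .
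\end{equation}
\end{theorem}

We call a family satisfying \eqref{eqn:cover} a \emph{cover}. For general hypotheses, we can estimate the best cover by a single integral. Let $g^+(u)=G_{e^u}(1,1)$, and let $g^-$ be the same function with $\mu$ and $\nu$ exchanged.

\begin{theorem}[The Tradeoff for Arbitrary Hypotheses]
\label{thm:general}
Let $\mu,\nu$ be arbitrary, let $0<\delta\le1/10$, and put $L=\log(1/\delta)$ and
\[
A=\min_{\pm}\int_{-L}^{L}\min\Big\{1,\ \frac HS\,g^\pm(u)\Big\}\,du .
\]
An $S$-state policy with $\delta^\pm\le\delta$ and $H^\pm\le H$ exists if $SA\ge14L$, and does not exist if $SA<L/2$.
\end{theorem}

Multiplying $S$ and $H$ by a common factor multiplies $SA$ by that factor. So Theorem~\ref{thm:general} locates the feasible pairs $(S,H)$ to within a factor of $28$, for all hypotheses at once. Our last theorem gives the speed at which the Hellman--Cover exponent is approached.

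\begin{theorem}[Approaching the Hellman--Cover Bound]
\label{thm:rate}
Let $\mu\ne\nu$ have full support on a finite alphabet, and let $W=\max_x\log\frac{\mu(x)}{\nu(x)}-\min_x\log\frac{\mu(x)}{\nu(x)}$. There is a constant $C=C(\mu,\nu)$ such that, for all $S\ge1$ and $H\ge S/W$,
\[
\frac{(S-1)W}{2}-\frac{CS^2}{H}\ \le\ \log\frac1{\delta^*(S,H)}\ \le\ \frac{SW}{2}-\frac{S^2}{4H}+2 .
\]
\end{theorem}

\section{Related Work}
\label{sec:related}

Wald and Wolfowitz \cite{WW48} proved that the SPRT minimizes $H^+$ and $H^-$ simultaneously among tests with no larger error probabilities. The proof in \cite{PVV25} treats the symmetric coin and the risk $\delta^++\delta^-+\beta(H^++H^-)$. From that paper we take the plan of reducing an arbitrary policy to a normal form by local moves. Its moves recolor lattice points and do not preserve the number of states, so ours are different. Corollary~\ref{cor:region} shows that simultaneous optimality fails when memory is scarce.

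The closest earlier result is that of Hellman and Cover \cite{HC70}. Their machines never stop and are judged by long-run error, whose infimum for the coin is $1/(1+\alpha^{S-1})$. Their lower bound sorts the states by the ratio of their occupation probabilities under the two hypotheses, and our tents are positioned by the analogous ratio. Leighton and Rivest \cite{LR86} showed that counters suffice for estimating a bias when time is unlimited. Recent work with unlimited samples treats deterministic machines \cite{BOS20} and adversarial samples \cite{MP26}.

Finite time has been studied in several other models. Mullis and Roberts \cite{MR68} gave necessary conditions for optimality in multistage decision problems with limited memory. Flower and Hellman \cite{FH72} and Cover, Freedman and Hellman \cite{CFH76} considered a fixed number of samples. Wilson \cite{Wil14} considered a geometric horizon that the machine does not control. Memory--sample tradeoffs for high-dimensional learning problems appear in \cite{SVW16,Raz18,SSV19}. The survey of Berg, Ordentlich and Shayevitz \cite{BOS24} reports knowing no nontrivial problem whose sample--memory curve is completely determined. Their curve requires a correct answer at every time after a deadline. We treat its sequential counterpart, for which we know of no earlier sharp result.

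Our one external tool is Blackwell's comparison theorem \cite{Bla53}. Drawing a stopping problem as an inequality between piecewise linear functions goes back to the potential picture of Chacon and Walsh \cite{CW76}. The functions $g^\pm$ are forms of the hockey-stick divergence, whose integrals represent $f$-divergences \cite{LV06}. Splitting an outcome between two neighboring likelihood ratios is used for polar codes \cite{TV13} and in privacy accounting \cite{DGK22}. In those settings splitting adds information. In Step~2 we choose the ratios so that the split states can still be realized with no additional samples.

\section{Preliminaries and Proof Overview}
\label{sec:prelims-overview}

\subsection{Preliminaries}
\label{sec:prelims}

Let $\mcX$ be the sample space, and put $\Omega=\{\star\}\cup(\{1,\dots,S\}\times\mcX)$. A policy is a Markov kernel $\kappa$ from $\Omega$ to $\{1,\dots,S,+,-\}$, where $\kappa(\star,\cdot)$ is the initial distribution. We use the following theorem, stated for finite measures; the usual statement follows by rescaling $w$.

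\begin{theorem}[Blackwell \cite{Bla53}; see also \cite{Tor91}]
\label{thm:blackwell}
Let $M,N$ be finite measures on a measurable space. Let $M',N'$ be measures on a finite set, with the same total masses as $M,N$ respectively. There is a Markov kernel $\kappa$ with $M\kappa=M'$ and $N\kappa=N'$ if and only if
\[
\int\min\{dM,\,w\,dN\}\le\sum_j\min\{M'(j),\,wN'(j)\}\qquad\text{for all }w>0 .
\]
\end{theorem}

\paragraph{Tents.} The function $G_w$ is nonnegative, is homogeneous of degree one in $(a,b)$, and vanishes if $ab=0$. For $a,b>0$ we call $r=a/b$ the \emph{ratio} of the pair. With $y=\log r$ and $t=\log w$,
\begin{equation}
\label{eqn:translate}
G_w(a,b)=a\,g^+(t-y)=w\,b\,g^-(y-t).
\end{equation}
Directly from the definition,
\begin{equation}
\label{eqn:g}
g^+(u)=\int(d\mu-e^u\,d\nu)_+\quad(u\ge0),\qquad g^+(u)=\int(e^u\,d\nu-d\mu)_+\quad(u\le0).
\end{equation}
Hence $g^+$ is nondecreasing on $u\le0$ and nonincreasing on $u\ge0$, and so is $g^-$. For the coin,
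\begin{equation}
\label{eqn:coin-tent}
G_w(a,b)=\max\Big\{0,\ \min\big\{pb\,(w-r/\alpha),\ qb\,(\alpha r-w)\big\}\Big\}.
\end{equation}
As a function of $w$, this is a triangle with its peak at $r$ and its \emph{feet} at $r/\alpha$ and $\alpha r$.

\paragraph{Mirror symmetry.} Exchange the two hypotheses, the coordinates $a$ and $b$, and the errors $\delta^+$ and $\delta^-$, and replace $w$ by $1/w$. This divides both sides of \eqref{eqn:cover} by $w$. So each statement about $w\ge1$ has a mirror image for $w\le1$. For the coin, the mirror also exchanges heads and tails.

\paragraph{The function $\Lambda$.} The two branches in \eqref{eqn:Lambda} both equal $\ell$ at $m=1/(2\eps)$. The slope there drops from $2\eps\ell$ to $4\eps^2/p$, since $\ell>1-1/\alpha=2\eps/p$. Thus $\Lambda$ is increasing and concave, with $\Lambda(0)=0$ and $\Lambda(m)\le\min\{2\eps\ell m,\,2\ell\}$. In particular, $n\Lambda(H/n)$ is nondecreasing in $n$.

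\subsection{Proof Overview}
\label{sec:overview}

We first explain informally where $\Lambda$ comes from. Take a counter that accepts every step toward $0$, but accepts a step away from $0$ only with probability $u$. On the correct side it drifts outward at speed $pu-q$, so it spends about $m=1/(pu-q)$ tosses per state. On the wrong side, each further state divides the probability of getting there by about $\alpha/u$. Eliminating $u$ gives $\log(\alpha/u)=\Lambda(m)$. With $S/2$ states on each side, we arrive at the formula in Theorem~\ref{thm:curve}. The main task is to rule out everything else, including long jumps, restarts, and states used as a clock.

Step~1 does this by describing a policy only through the expected numbers of visits $(a_i,b_i)$ to each state. Drawing a sample in state $i$ refines this pair into one pair for each outcome, and the transition rule merges the refined pairs again. Blackwell's theorem says exactly when such a merging exists, and its condition is \eqref{eqn:cover}. Both classical bounds are visible in this inequality. Comparing the areas of its two sides under $dw/w$ gives Wald's bound, and comparing the lengths of their supports gives the Hellman--Cover bound.

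Step~2 is the local move. We choose a \emph{ladder} of ratios in which consecutive rungs differ by a factor of at least $\alpha$, and split each tent between the two rungs around it. The split lowers the cover only between these rungs, and there the new cover is a straight line that stays above the target.

On a ladder, at most one tent is active at any foot. This gives simple inequalities for the individual states (Step~3). They say precisely that certain transition probabilities of a counter are at most $1$ (Step~4). They also limit the width of each gap in terms of the time spent there, and evenly spaced rungs nearly attain this limit (Step~5).

\section{Proof of the Tradeoff for a Coin}
\label{sec:proof}

\subsection*{Step 1: From policies to covers}

This step applies to arbitrary $\mu$ and $\nu$. For a nonnegative vector $a$, let $M_a$ be the measure on $\Omega$ that has mass $1$ at $\star$ and equals $a_i\mu$ on $\{i\}\times\mcX$. Define $N_b$ in the same way from $\nu$. Given a policy $\kappa$, call $a$ \emph{balanced} if $(M_a\kappa)(j)=a_j$ for every state $j$, and likewise for $b$ and $N_b$.

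\begin{claim}[Balance]
\label{claim:balance}
The vector $\bar a$ of expected numbers of visits under $\mu$ is balanced, and the error under $\mu$ is $(M_{\bar a}\kappa)(-)$. Conversely, if a nonnegative vector $a$ is balanced, then the expected sample size under $\mu$ is at most $\sum_ia_i$, and the error is at most $(M_a\kappa)(-)$. The mirror statements hold under $\nu$.
\end{claim}
\begin{proof}
Let $\sigma$ be the initial distribution restricted to the states, and let $Q$ be the substochastic transition matrix under $\mu$. Balance means $a=\sigma+aQ$. The least nonnegative solution is $\bar a=\sum_{n\ge0}\sigma Q^n$. Summing over the time of stopping shows that the error is $(M_{\bar a}\kappa)(-)$. This expression is nondecreasing in $\bar a$, as is the expected sample size $\sum_i\bar a_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Given $a$, $b$ and $\delta^\pm$, let $M'$ and $N'$ be the measures on $\{1,\dots,S,+,-\}$ with masses
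\[
M'=(a_1,\dots,a_S,\ 1-\delta^+,\ \delta^+),\qquad N'=(b_1,\dots,b_S,\ \delta^-,\ 1-\delta^-).
\]
They have the same total masses as $M_a$ and $N_b$. By Theorem~\ref{thm:blackwell}, a kernel with $M_a\kappa=M'$ and $N_b\kappa=N'$ exists if and only if
\begin{equation}
\label{eqn:blackwell-condition}
\sum_iG_w(a_i,b_i)+B_w\ge\min\{1,w\}\qquad\text{for all }w>0,
\end{equation}
where $B_w=\min\{1-\delta^+,w\delta^-\}+\min\{\delta^+,w(1-\delta^-)\}$.

Suppose a policy is given. By Claim~\ref{claim:balance}, its expected visits and its actual errors satisfy \eqref{eqn:blackwell-condition}. Since $B_w\le\delta^++w\delta^-$, they satisfy \eqref{eqn:cover}, which remains true if $\delta^\pm$ are increased.

Conversely, suppose a cover is given. If $\delta^++\delta^->1$, a random guess with no samples has the required profile. Otherwise $(1-\delta^+)+w(1-\delta^-)\ge\min\{1,w\}$, and therefore $B_w=\min\{1,\,w,\,\delta^++w\delta^-\}$. Together with $G_w\ge0$, this shows that \eqref{eqn:cover} implies \eqref{eqn:blackwell-condition}. The resulting kernel is a policy for which $a$ and $b$ are balanced, and Claim~\ref{claim:balance} bounds its profile.
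\end{proof}

\subsection*{Step 2: Moving the tents onto a ladder}

For the rest of this section, the hypotheses are those of the coin.

\begin{definition}[Ladder]
A \emph{ladder} is a finite sequence of \emph{rungs} $\cdots<r_{-1}<r_0=1<r_1<\cdots$ with $r_{k+1}\ge\alpha r_k$ for all $k$. The open interval $(r_k,r_{k+1})$ is a \emph{tight gap} if $r_{k+1}=\alpha r_k$. A \emph{ladder cover} is a cover with one pair $(a_k,b_k)=(r_kb_k,b_k)$, $b_k\ge0$, on each rung.
\end{definition}

\begin{lemma}[Splitting]
\label{lemma:ladder}
Every cover can be replaced by a ladder cover for the same target, with no larger values of $\sum a_i$ and $\sum b_i$. The number of rungs above $1$ is at most the number of original pairs with ratio above $1$, and likewise below $1$.
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.2,yscale=1.2]
\fill[gray!15] (2,0) rectangle (4,2.15);
\draw[->] (0.5,0)--(8.6,0) node[right]{$w$};
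\draw[thick,red,dashed] (1.5,0)--(3,2)--(6,0);
\draw[thick,blue] (1,0)--(2,0.667)--(4,1.333)--(8,0);
\draw[blue,dotted,thick] (2,0.667)--(4,0);
\draw[blue,dotted,thick] (2,0)--(4,1.333);
\node[below] at (2,0) {$r_k$};
\node[below] at (3,0) {$r$};
\node[below] at (4,0) {$\alpha r_k$};
\end{tikzpicture}
\caption{A tent of ratio $r$ (dashed) is split between the ends of a tight gap (shaded). The sum of the two new tents (solid) is at least as high outside the gap, and is a straight line inside it.}
\label{fig:split}
\end{figure}

\begin{proof}
Discard the pairs with a zero coordinate, and let $\rho_i$ be the ratios of the others. Set $r_0=1$. For $k\ge0$, as long as some $\rho_i$ exceeds $r_k$, put
\[
r_{k+1}=\max\big\{\alpha r_k,\ \min\{\rho_i:\rho_i>r_k\}\big\}.
\]
Define the rungs below $1$ by the mirror rule. For $k\ge0$, each interval $(r_k,r_{k+1}]$ contains some $\rho_i$, which gives the bound on the number of rungs. Moreover, every $\rho_i$ is a rung or lies in a tight gap.

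If $(a,b)$ has its ratio in a tight gap $(r_k,r_{k+1})$, write
\[
(a,b)=b'\,(r_k,1)+b''\,(r_{k+1},1),\qquad b',b''\ge0,
\]
and replace the pair by these two summands (Figure~\ref{fig:split}). Then add up the pairs on each rung. The coordinate sums do not change. By homogeneity, adding pairs of equal ratio does not change the sum of their tents.

Fix a point $w$ that lies in no tight gap. By \eqref{eqn:coin-tent}, the function $r\mapsto G_w(r,1)$ is piecewise linear, and its only concave corner is at $r=w$. It is therefore convex on the closure of every tight gap. So no split decreases $\sum G_w$, and \eqref{eqn:cover} still holds at $w$. In particular, it holds at every rung.

Now consider a tight gap $(r_k,\alpha r_k)$. The corners of the new tents are at the points $r_j/\alpha$, $r_j$ and $\alpha r_j$. None of these lies in the gap, because consecutive rungs differ by a factor of at least $\alpha$. Hence the sum of the new tents is affine on the gap. The target is also affine there, since its only corner is at the rung $1$. Inequality \eqref{eqn:cover} holds at both ends of the gap, so it holds inside.
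\end{proof}

\subsection*{Step 3: Reading the cover at the feet}

Fix a ladder cover, and assume that $\delta^\pm<q$. Then $\delta^->0$, because the tents vanish for large $w$. For $w\ge1$ we have
\[
T(w)=\delta^-(R-w),\qquad\text{where }R=\frac{1-\delta^+}{\delta^-}>\alpha .
\]
All tents vanish at $\alpha$ times the top rung, so this point is at least $R$. Let $K^+$ be the least $k\ge0$ with $\alpha r_k\ge R$. Then $K^+\ge1$. Define $K^-$ by the mirror rule.

\begin{claim}[Inequalities at the Feet]
\label{claim:feet}
For $0\le k<K^+$, the number $D_k=\alpha r_k-r_{k+1}/\alpha$ is positive, and
\begin{align}
p\,b_{k+1}D_k&\ \ge\ T(\alpha r_k)>0, \label{eqn:down}\\
q\,b_{k+1}(\alpha r_{k+1}-\alpha r_k)&\ \ge\ T(\alpha r_k), \label{eqn:top}\\
q\,b_kD_k&\ \ge\ T(r_{k+1}/\alpha)>0. \label{eqn:up}
\end{align}
\end{claim}
\begin{proof}
At $w=\alpha r_k<R$ the target is positive, and every tent except tent $k+1$ vanishes. So both affine functions in \eqref{eqn:coin-tent} are at least $T(w)$ for this tent. This gives \eqref{eqn:down} and \eqref{eqn:top}, and shows that $D_k>0$. The point $w=r_{k+1}/\alpha$ then lies in $[r_k,\alpha r_k)$. There the target is positive and every tent except tent $k$ vanishes, which gives \eqref{eqn:up}.
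\end{proof}

\subsection*{Step 4: Turning the ladder into a counter}

\begin{lemma}[Building the Counter]
\label{lemma:counter}
In the setting of Step~3, there is a lazy counter on $-K^-,\dots,K^+$ with errors at most $\delta^\pm$, and with expected sample sizes at most $\sum_ka_k$ and $\sum_kb_k$.
\end{lemma}
\begin{proof}
We define the transitions on the positive side; those on the negative side are their mirror images. Write $K=K^+$. For $0\le k<K$, set
\[
x_k=\frac{T(r_{k+1}/\alpha)}{D_k},\qquad z_k=\frac{T(\alpha r_k)}{D_k},\qquad u_k=\frac{x_k}{qb_k},\qquad d_{k+1}=\frac{z_k}{pb_{k+1}} .
\]
By \eqref{eqn:up} and \eqref{eqn:down}, $u_k$ and $d_{k+1}$ are probabilities.

Define the \emph{flow} along a transition out of state $k$ to be the pair consisting of $a_k$ times its probability under $\mu$, and $b_k$ times its probability under $\nu$. The upward flow from $k$ is $(\alpha r_kx_k,\,x_k)$, and the downward flow from $k+1$ is $(r_{k+1}z_k/\alpha,\,z_k)$. Since $T(w)=1-\delta^+-w\delta^-$ for $w\ge1$, their difference is
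\begin{equation}
\label{eqn:net}
\big(\alpha r_kx_k-r_{k+1}z_k/\alpha,\ \ x_k-z_k\big)=(1-\delta^+,\ \delta^-).
\end{equation}

It remains to say when the counter predicts $+$. Put
\[
v=\frac{T(\alpha r_{K-1})}{\alpha r_K-\alpha r_{K-1}},\qquad u_K=\frac{v}{qb_K}.
\]
Then $u_K\le1$ by \eqref{eqn:top}, and $0<v\le\delta^-$ because $\alpha r_K\ge R$. Replace a step from $K-1$ to $K$ by the prediction $+$ with probability $(\delta^--v)/x_{K-1}$. This lies in $[0,1]$, since $x_{K-1}\ge\delta^-$ by \eqref{eqn:net}. The total flow into the prediction $+$ is
\begin{equation}
\label{eqn:exit}
v\,(\alpha r_K,1)+(\delta^--v)\,(\alpha r_{K-1},1)=(1-\delta^+,\ \delta^-).
\end{equation}

By \eqref{eqn:net} and \eqref{eqn:exit}, inflow equals outflow at each of the states $1,\dots,K$. The same holds on the negative side, where the net outward flow is $(\delta^+,1-\delta^-)$. The net flow out of state $0$ is therefore $(1,1)$, which is supplied by the start. So $(a_k)$ and $(b_k)$, restricted to $-K^-\le k\le K^+$, are balanced for this counter. Claim~\ref{claim:balance} completes the proof.
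\end{proof}

\begin{remark}
The construction uses only \eqref{eqn:down}--\eqref{eqn:up} and their mirror images. Each of these is an explicit lower bound on a single $b_k$. Once the errors and the rungs are fixed, taking every $b_k$ as small as allowed minimizes both expected sample sizes. Only the positions of the rungs remain to be optimized.
\end{remark}

\subsection*{Step 5: Measuring the ladder}

We now show that a rung on which we spend $m$ tosses advances the ladder by at most about $\Lambda(m)$ on the logarithmic scale, and that this can be attained.

\begin{lemma}[No Ladder Is Longer]
\label{lemma:converse}
Suppose an $S$-state policy has profile at most $(\delta,H)$, where $\delta^\pm<q$. There are integers $K^\pm\ge1$ with $K^++K^-\le S$ such that
\[
(1-\delta^+)\left(\log\frac{1-\delta^+}{\delta^-}-\ell-1\right)\le K^+\Lambda\!\left(\frac{H^+}{K^+}\right),
\]
and the same holds with the superscripts $+$ and $-$ exchanged.
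\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:cover} and Lemma~\ref{lemma:ladder}, and take $K^\pm$ from Step~3. Then $K^++K^-\le S$. For $0\le k<K^+$, write $\gamma_k=\log(r_{k+1}/r_k)\ge\ell$ and $T_k=T(\alpha r_k)\in(0,1]$. Since $a_{k+1}=r_{k+1}b_{k+1}$, inequality \eqref{eqn:down} reads
\[
q\,a_{k+1}\big(\alpha^2e^{-\gamma_k}-1\big)\ge T_k .
\]
As $\gamma_k\ge\ell$ and $q(\alpha-1)=2\eps$, this forces $a_{k+1}/T_k\ge1/(2\eps)$. Solving for $\gamma_k$ then gives $\gamma_k\le\Lambda(a_{k+1}/T_k)$. By concavity, $T_k\gamma_k\le\Lambda(a_{k+1})$, and by Jensen's inequality,
\[
\sum_{k=0}^{K^+-1}T_k\gamma_k\le K^+\Lambda(H^+/K^+).
\]
The intervals $[\log(\alpha r_k),\log(\alpha r_{k+1})]$ have lengths $\gamma_k$ and together contain $[\ell,\log R]$. On the $k$th interval, $T(e^t)\le T_k$. Hence
\[
\sum_{k=0}^{K^+-1}T_k\gamma_k\ge\int_\ell^{\log R}T(e^t)\,dt=(1-\delta^+)(\log R-\ell)-\delta^-(R-\alpha)\ge(1-\delta^+)(\log R-\ell-1).
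\]
The other inequality is the mirror image of this one.
\end{proof}

\begin{lemma}[Evenly Spaced Rungs]
\label{lemma:achieve}
For all integers $K^\pm\ge0$ and reals $m^\pm\ge1/(2\eps)$, there is a policy with $K^++K^-+1$ states such that
\[
\log\frac1{\delta^\mp}\ge K^\pm\Lambda(m^\pm)+\ell,\qquad H^\pm\le K^\pm m^\pm+\Big(1+\frac1\ell\Big)\max\{m^+,m^-\}.
\]
\end{lemma}
\begin{proof}
Write $K=K^+$, $m=m^+$ and $\gamma=\Lambda(m)$. Then $\ell\le\gamma<2\ell$ and $qm(\alpha^2e^{-\gamma}-1)=1$. Put $r_k=e^{k\gamma}$, and use the pairs $(m,m/r_k)$ for $1\le k\le K$. Use the mirror construction below $1$, and place the pair $a_0=b_0=\max\{m^+,m^-\}$ at ratio $1$. The coordinate sums obey the stated bound, because $\sum_{k\ge1}e^{-k\ell}\le1/\ell$. Take $\delta^-=1/(\alpha r_K)$, and define $\delta^+$ by the mirror rule. By Theorem~\ref{thm:cover} and symmetry, it suffices to check \eqref{eqn:cover} for $w\ge1$. In doing so we may lower $a_0=b_0$ to $m$.

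Let $0\le k<K$. At $w=\alpha r_k$, tent $k+1$ has height $qm(\alpha^2e^{-\gamma}-1)=1$, and it increases from there up to $r_{k+1}$. At $w=r_{k+1}/\alpha$, tent $k$ has height $m(p-qe^\gamma/\alpha)=e^\gamma/\alpha\ge1$, and it is at least this high on $[r_k,r_{k+1}/\alpha]$. Between these two feet, the sum of the two tents is affine. So the sum is at least $1\ge T(w)$ on $[r_k,r_{k+1}]$.

On $[r_K,\alpha r_K]$, tent $K$ equals $pm(1-w\delta^-)$, which is at least $T(w)$ because $pm\ge1$. Beyond $\alpha r_K$, the target is negative.
\end{proof}

\subsection*{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By Step~1, the expected visits of $\mcP$ form a cover. Lemma~\ref{lemma:ladder} turns it into a ladder cover with at most $S+1$ rungs, and with at most $S$ rungs if one of the original pairs has ratio $1$. Lemma~\ref{lemma:counter} turns this into the required counter.
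\end{proof}

Let $\eta(\delta)\le\log2$ denote the binary entropy. We will use the identity
\begin{equation}
\label{eqn:entropy}
\log\frac1\delta=(1-\delta)\log\frac{1-\delta}{\delta}+\eta(\delta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Write $\Phi=\frac S2\Lambda(2H/S)$. Consider any policy with $H^\pm\le H$, and let $\delta$ be its larger error. If $\delta\ge q$, then $\log(1/\delta)\le\log(1+\alpha)\le\ell+1$. Otherwise apply Lemma~\ref{lemma:converse} with both error bounds equal to $\delta$. One of $K^\pm$ is at most $S/2$, so
\[
(1-\delta)\Big(\log\frac{1-\delta}{\delta}-\ell-1\Big)\le\Phi .
\]
By \eqref{eqn:entropy}, $\log(1/\delta)\le\Phi+\ell+2$.

For the other direction, set $K=\lfloor(S-1)/2\rfloor$, $n=K+1+1/\ell$ and $m=H/n$. Note that $n\ge S/2$.

\paragraph{Case 1:} $m\ge1/(2\eps)$. Lemma~\ref{lemma:achieve}, with $K^\pm=K$ and $m^\pm=m$, gives a policy with at most $S$ states, $H^\pm\le H$, and
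\[
\log\frac1{\delta^\pm}\ge K\Lambda(m)+\ell\ge n\Lambda(H/n)-\Big(1+\frac1\ell\Big)2\ell+\ell\ge\Phi-\ell-2 .
\]

\paragraph{Case 2:} $m<1/(2\eps)$. Use the difference policy with $c=\min\{\lfloor2\eps H\rfloor,K+1\}$, or a fair guess if $c=0$. It has at most $S$ states. By the gambler's ruin formulas, its errors are $1/(1+\alpha^c)$ and its expected sample sizes are at most $c/(2\eps)\le H$. Since $2\eps H<n$, we have $c\ge2\eps H-1-1/\ell$. Thus
\[
\log\frac1{\delta^\pm}\ge c\ell\ge2\eps\ell H-\ell-1\ge\Phi-\ell-1 .\qedhere
\]
\end{proof}

The same two lemmas settle the case of unequal errors and budgets to first order.

\begin{corollary}[The Exponent Region]
\label{cor:region}
For the coin, fix $\eps$ and positive numbers $h^\pm,E^\pm$. There are $S$-state policies with $H^\pm\le(h^\pm+o(1))S$ and $\delta^\pm\le e^{-(E^\pm-o(1))S}$ as $S\to\infty$ if and only if, for some $x\in(0,1)$,
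\[
E^-\le x\,\Lambda\!\left(\frac{h^+}{x}\right)\qquad\text{and}\qquad E^+\le(1-x)\,\Lambda\!\left(\frac{h^-}{1-x}\right).
\]
\end{corollary}
\begin{proof}
For necessity, divide the inequalities of Lemma~\ref{lemma:converse} by $S$, and pass to a subsequence on which $K^+/S\to x$. The limit is in $(0,1)$ because $\Lambda$ is bounded and $E^\pm>0$. For sufficiency, apply Lemma~\ref{lemma:achieve} with $m^+=\max\{h^+/x,\,1/(2\eps)\}$ and $K^+=\lfloor h^+(S-1)/m^+\rfloor\le x(S-1)$. Make the mirror choices with $1-x$ in place of $x$.
\end{proof}

Suppose that $E^+=E^-=E$ with $\ell/2<E<\ell$, so that the difference policy does not fit in memory. For a given $x$, the least $h^+$ is $x\Lambda^{-1}(E/x)$, which is strictly decreasing for $E/(2\ell)<x<E/\ell$. So any feasible $x\le1/2$ gives a larger $h^+$ than a value slightly above $1/2$, and the mirror statement holds for $h^-$. No sequence of policies minimizes both expected sample sizes, even to first order. Unlike in the Wald--Wolfowitz theorem, the two hypotheses compete for states.

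\section{Proofs for Arbitrary Hypotheses}
\label{sec:arbitrary}

Both lower bounds on the error use the same observation: the part of a tent that rises above the target is wasted. Let both errors be at most $\delta\in(0,1/2)$, and put $L_0=\log\frac{1-\delta}{\delta}$. Take a cover with $\delta^+=\delta^-=\delta$, discard the pairs with a zero coordinate, and write $y_i=\log(a_i/b_i)$. Divide \eqref{eqn:cover} by $\min\{1,w\}$ and use \eqref{eqn:translate}. The right side is then at most $1$, so we may truncate each term at $1$:
\begin{equation}
\label{eqn:truncated}
\sum_i\min\{1,f_i(t)\}\ge1-\delta-\delta e^{|t|},\qquad
f_i(t)=\begin{cases}a_i\,g^+(t-y_i)&t\ge0,\\ b_i\,g^-(y_i-t)&t<0.\end{cases}
\end{equation}
By \eqref{eqn:entropy}, the integral of the right side over $[0,L_0]$, or over $[-L_0,0]$, is
\begin{equation}
\label{eqn:J}
J(\delta)=\log(1/\delta)-\eta(\delta)-1+2\delta\ \ge\ \log(1/\delta)-2 .
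\end{equation}
Both constructions use the following claim.

\begin{claim}[Covering Each Side]
\label{claim:sides}
Let $n=\lfloor S/2\rfloor$ and $m=H/S$. Suppose that for each of $g=g^+$ and $g=g^-$ there are reals $x_1,\dots,x_n$ with $\sum_jm\,g(t-x_j)\ge1$ for all $t\in[0,L]$. Then some $S$-state policy has $\delta^\pm\le e^{-L}$ and $H^\pm\le H$.
\end{claim}
\begin{proof}
Since $g$ is nonincreasing on $[0,\infty)$, we may replace each negative $x_j$ by $0$. Use the pairs $(m,me^{-x_j})$ for $g^+$, and the pairs $(me^{-x_j},m)$ for $g^-$. There are at most $S$ pairs, and every coordinate is at most $m$. By \eqref{eqn:translate}, the tents sum to at least $\min\{1,w\}$ for $e^{-L}\le w\le e^L$. Outside this range, the target for $\delta^\pm=e^{-L}$ is negative. Now apply Theorem~\ref{thm:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose the policy exists, and integrate \eqref{eqn:truncated} over $[0,L_0]$. Each term is a translate of $\min\{1,a_ig^+\}$, which is unimodal with mode $0$. The integral of such a function over an interval of length $L_0\le L$ is at most its integral over $[-L,L]$. By concavity and monotonicity in $a_i$,
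\[
J(\delta)\le\sum_i\int_{-L}^L\min\{1,a_ig^+(u)\}\,du\le S\int_{-L}^L\min\Big\{1,\frac HSg^+(u)\Big\}\,du .
\]
The mirror argument gives the same bound with $g^-$, so $J(\delta)\le SA$. The function $\eta(\delta)+1-2\delta$ is increasing on $(0,1/10]$, and its value at $1/10$ is less than $1.13<\frac12\log10$. Hence $J(\delta)\ge L/2$.

Conversely, suppose $SA\ge14L$. Since $A\le2L$, the number $n=\lfloor S/2\rfloor$ satisfies $nA\ge6L$. Divide $[-L,2L]$ into $n$ intervals of length $\gamma=3L/n$, with midpoints $x_j$. For either sign, the function $f=\min\{1,\frac HSg^\pm\}$ has total variation at most $2$. The midpoint rule therefore has total error at most $\gamma$. For $t\in[0,L]$ we get
\[
\sum_jf(t-x_j)\ge\frac1\gamma\int_{-L}^{2L}f(t-x)\,dx-1\ge\frac A\gamma-1\ge1 ,
\]
and Claim~\ref{claim:sides} applies.
\end{proof}

For example, take two fixed unit-variance Gaussians with different means. Then \eqref{eqn:g} gives $g^\pm(u)=e^{-\Theta(1+u^2)}$. Theorem~\ref{thm:general} yields $\log(1/\delta^*(S,H))=\Theta\big(S\sqrt{\log(H/S)}\big)$ for all large $S$ and all $H\ge2S$.

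\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $I$ be the interval from the least to the greatest value of $\log(\mu(x)/\nu(x))$. It has length $W$ and contains $0$ in its interior. Let $\Delta(u)$ be the distance from $u$ to the complement of $I$. Both $g^+(u)$ and $g^-(-u)$ vanish outside $I$. Each is also $1$-Lipschitz, being by \eqref{eqn:tent} a difference of two $1$-Lipschitz functions that are monotone in the same direction. Keeping only an extreme symbol $x$ in \eqref{eqn:g} gives a matching lower bound. So for some $c=c(\mu,\nu)>0$,
\begin{equation}
\label{eqn:Delta}
c\,\Delta(u)\le g^+(u)\le\Delta(u),\qquad c\,\Delta(u)\le g^-(-u)\le\Delta(u).
\end{equation}

For the upper bound, take a policy with larger error $\delta$. We may assume $\delta<1/2$, since the right side in the theorem is at least $2$. By \eqref{eqn:Delta}, $f_i(t)\le(a_i+b_i)\Delta(t-y_i)$. The function $\lambda(z)=\int\min\{1,z\Delta(u)\}\,du$ is concave and nondecreasing, and equals $W-1/z$ for $z\ge2/W$. Integrating \eqref{eqn:truncated} over $[-L_0,L_0]$ gives
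\[
2J(\delta)\le\sum_i\lambda(a_i+b_i)\le S\lambda(2H/S)=SW-\frac{S^2}{2H}.
\]
The bound now follows from \eqref{eqn:J}.

For the lower bound, take $C=1/c$, $m=H/S$ and $W'=W-2/(cm)$. If $W'\le0$, the claimed bound is nonpositive. Otherwise, \eqref{eqn:Delta} shows that each of $mg^\pm$ is at least $1$ on an interval of length $W'$. Placing $n=\lfloor S/2\rfloor$ such intervals end to end, we may apply Claim~\ref{claim:sides} with $L=nW'\ge(S-1)W/2-CS^2/H$.
\end{proof}

\section{Generalizations and Future Work}
\label{sec:generalizations}

We have reduced sequential testing with finite memory to covering a target by tents. The reduction is exact for all simple hypotheses. The splitting move, however, relies on the two feet of a tent being equally far from its peak on the logarithmic scale. For a general pair of Bernoulli hypotheses this fails, and we do not know a closed form as accurate as Theorem~\ref{thm:curve}. It is natural to ask when evenly spaced tents are optimal, and when the best cover is aperiodic. For the symmetric coin, we also do not know whether the extra state in Theorem~\ref{thm:counter} is ever needed.

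Our policies choose when to stop and are charged for expected samples. If the answer is due at a deadline, as in \cite{FH72,CFH76,BOS24}, then the arrival of the deadline carries information that the transition rule does not see, and Step~1 does not apply as it stands. Finally, Blackwell's theorem has a version for three or more hypotheses, with convex functions in place of the single parameter $w$. It would be interesting to find a local move for the resulting higher-dimensional covering problem.

\end{document}
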